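# The Total Cost of Adaptation over Hamiltonian Networks with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Random partial updating makes each step of the incremental least-mean-square (ILMS) algorithm cheaper, but leaves the total work until convergence unchanged. We study the least total cost over all strategies that see each sample once. The cost is the entropy of everything written to the state of the network, with no limit on any single step. We assume independent Gaussian regressors with a common known covariance, Gaussian noise, and a Gaussian parameter of length $L$.

Two laws are proved. First, suppose that the $j$-th strongest mode needs $b_j\ge0$ nats of precision and that the target error is not below the noise power. The least cost is then asymptotic to $W=\sum_j jb_j$, provided that $W\gg L^2\log(2L)$ and the number $n$ of samples is at least a constant times $L$ and is $o(W/L)$. For equal modes this is $L(L+1)/2$ bits per bit of precision. Second, take equal modes, large $L$, any noise power and an error reduction of at least 20 dB, and let $T$ be the convergence time scale of tuned ILMS. For slowdowns $n/T$ from a constant up to order $L/\log^4L$, the least cost has order $LT/\log(n/T)$. A quantized elimination algorithm and a data-selective ILMS algorithm attain the two laws.

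**Keywords:** adaptive networks; incremental algorithm; partial update; data censoring; information-theoretic limits

## 1. Introduction

In an incremental network, the nodes take turns along a Hamiltonian cycle, and each refines a common estimate with its newest measurement [2]. Because sensors have little energy, many schemes reduce the work done in one turn. Partial-update filters change only some coefficients [3,4]. Set-membership and censoring filters skip samples with a small error [6,7].

Khalili et al. [1] analyzed the coordinate-descent ILMS (CD-ILMS) algorithm, which drops each gradient entry with probability $\pi$. Its work per step falls by the factor $1-\pi$ and its convergence time grows by $1/(1-\pi)$, so the total does not change. Wang et al. [5] had found nearly the same invariance for diffusion networks. This raises the question of whether the invariant total is a limit of adaptation itself, or whether a strategy can spend less by waiting longer.

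Existing lower bounds do not settle this question. The communication bounds of [8,9] for Gaussian location and regression models scale with the noise variance, so they miss the transient phase. The bounds of [10,11] concern worst-case integer data and do not determine leading constants. The closest results concern memory. Improving on [12], the preprints [13–15] show that a learner with $O(L^2)$ bits of storage needs order $L\log(1/\varepsilon)$ noiseless samples. This is the order that LMS already achieves, whereas partial updating operates with more samples than that.

The contributions of this paper, all for the Gaussian model of Section 3.1, are as follows:

1. We find the exact leading cost of fast, high-precision adaptation to a target not below the noise power (Theorem 1). The $j$-th mode costs $j$ times its rate–distortion value.
2. For equal modes and large $L$, we find the order of the cost at slowdowns from a constant up to order $L/\log^4L$ (Theorem 2). Waiting saves a factor of the order of the logarithm of the slowdown, and no more.
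3. In that range, we deduce that the invariance found in [1] is a lower limit, up to word-length and logarithmic factors, for all finite-precision strategies with $O(L)$ words of state.

Several ideas are borrowed. Replicas and Gram determinants appear in [12–14], and localization of a posterior appears in [15]. Our localization uses the optimality condition for mixture likelihoods [16]. The last step of Proposition 5 is modeled on Lehec's proof of the Brascamp–Lieb inequality [17], and the noise term in Theorem 2 follows the method of [9]. The main new tools are an inequality that uses all localization dimensions at once (Proposition 4) and a contraction inequality for records of arbitrary length (Proposition 5).

Section 2 defines the strategies and two algorithms. Section 3 contains the analysis, Section 4 returns to CD-ILMS, Section 5 gives an example, and Section 6 concludes.

**Notation:** Vectors are columns, $|\cdot|$ is the Euclidean or Frobenius norm, and logarithms are natural. We write $H$, $h$, $I$ and $D$ for entropy, differential entropy, mutual information and relative entropy, and $h_{\rm b}$ for binary entropy. The identity matrix is $\mathbf I$, and $\varphi_r$ is the $N(0,r^2)$ density. Positive constants $c,C$ are absolute unless a parameter appears as a subscript.

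## 2. Algorithm Description

The $K$ nodes are visited cyclically, and the visit to node $k$ in cycle $t$ is step $i=(t-1)K+k$. The active node observes $X_i=(u_i,d_i)$, where

$$d_i=u_i^{\mathsf T}w+v_i,\qquad w\in\mathbb R^L,\qquad \mathsf Ev_i^2=\sigma^2. \tag{1}$$

### 2.1. Incremental Strategies and Their Cost

At step $i$, a *strategy* produces a record $M_i$ from a countable set. It may apply any randomized rule to $X_i$ and the earlier records $\Pi_{i-1}=(M_1,\dots,M_{i-1})$. The sample is then discarded. After $n$ steps, the estimate $\psi$ is a function of $\Pi_n$.

The *cost* is $H(\Pi_n)$. We denote by $B(n,\varepsilon)$ the infimum of the cost over strategies whose final excess mean-square error (EMSE) is at most $\varepsilon$. Every digital algorithm is covered by letting $M_i$ list its changes to the persistent state of all nodes.

The next two algorithms are written for whitened regressors, with $R_w=\mathsf Eww^{\mathsf T}$.

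### 2.2. Incremental Elimination

The first algorithm is recursive least squares with a quantizer that is coarse in directions already resolved. Each equation is rescaled so that its error is a signed power of two times $\sqrt\varepsilon$.

> **Algorithm 1.** Start with $\psi=0$ and $J=R_w^{-1}$. Repeat for $n_0=5L$ steps:
>
> 1. Compute $e=d-u^{\mathsf T}\psi$. If $|e|\le\sqrt\varepsilon$, set $\beta=1$ and $\hat e=0$. Otherwise choose $\beta\in[1,2)$ so that $\beta|e|/\sqrt\varepsilon$ is a power of two, and set $\hat e=\beta e$.
> 2. In an eigenbasis of $J$, with eigenvalues $J^{(l)}$, round coordinate $l$ of $\beta u$ to the nearest multiple of $\sqrt{\varepsilon J^{(l)}/(n_0L)}$. Call the result $\hat u$.
> 3. Record $(\hat u,\hat e)$. Set $J\leftarrow J+\hat u\hat u^{\mathsf T}/\varepsilon$, and then $\psi\leftarrow\psi+J^{-1}\hat u\hat e/\varepsilon$.

### 2.3. Data-Selective Incremental Adaptation

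The second algorithm is a quantized, scheduled form of the censoring rule in [6,7].

> **Algorithm 2.** The inputs are $\tau\ge1$ and a bound $\zeta$ on the initial EMSE. Run phases with $\xi=\zeta/8,\zeta/16,\dots$, ending after the first phase with $4\xi\le\varepsilon$. In each phase set
> $$\theta=\tau\sqrt{\xi+\sigma^2},\qquad \mu=\frac{\xi}{12L(\xi+\sigma^2)}.$$
> With $G(y)=\int_{|x|\ge y}x^2\varphi_1(x)\,dx$, repeat for $\lceil3/(\mu G(\tau))\rceil$ steps:
>
> 1. Round $e=d-u^{\mathsf T}\psi$ toward zero to a multiple $\hat e$ of $\theta$. If $\hat e=0$, the record is a blank.
> 2. Otherwise round each entry of $u$ randomly and without bias to an adjacent integer, giving $\hat u$. Record $(\hat u,\hat e)$ and set $\psi\leftarrow\psi+\mu\hat e\hat u$.

## 3. Performance Analysis

### 3.1. Data Model and Assumptions

**Assumption 1.** *The variables $w\sim N(0,R_w)$, $u_i\sim N(0,R_u)$ and $v_i\sim N(0,\sigma^2)$ are mutually independent. The matrices $R_w,R_u\succ0$ and the variance $\sigma^2>0$ are known.*

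After a change of coordinates, $R_u=\mathbf I$ and $R_w=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$ with $\lambda_1\ge\dots\ge\lambda_L$. The EMSE is $\mathsf E|\tilde w|^2$, where $\tilde w=w-\psi$, and its initial value is $\zeta_0=\sum_j\lambda_j$. Define

$$b_j=\frac12\log\frac{L\lambda_j}{\varepsilon},\qquad W=\sum_{j=1}^Ljb_j,\qquad T_\zeta=L\Big(\log\frac\zeta\varepsilon+\frac{\sigma^2}\varepsilon\Big),\qquad T=T_{\zeta_0}. \tag{2}$$

### 3.2. Cost of the Two Algorithms

**Proposition 1 (Data Selection).** *Let $1\le\tau^2\le L$ and $\varepsilon\le\zeta/100$. From any estimate with EMSE at most $\zeta$, Algorithm 2 reaches EMSE at most $\varepsilon$ within $CT_\zeta e^{\tau^2/2}$ steps, at cost at most $CLT_\zeta/\tau^2$.*

**Proof.** Condition on $\tilde w$ and put $r^2=|\tilde w|^2$, $S^2=r^2+\sigma^2$ and $y=\theta/S$. Then $e\sim N(0,S^2)$ and

$$\mathsf E[\hat u^{\mathsf T}\tilde w\mid e]=er^2/S^2,\qquad \mathsf E[|\hat u|^2\mid e]\le\tfrac54L+e^2/S^2.$$

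When $|e|\ge\theta$, we have $\hat ee\ge e^2/2$ and $\hat e^2\le e^2$. The expected change of $r^2$ is therefore at most

$$-\mu r^2G(y)+\mu^2S^2\int_{|x|\ge y}(\tfrac54L+x^2)x^2\varphi_1(x)\,dx.$$

The second term increases with $r$, and $\int_{|x|\ge y}x^4\varphi_1\le(y^2+3)G(y)$. Let $\bar r^2=\max(r^2,\xi)$, and let $\bar y\le\tau$ be the corresponding value of $y$. The second term is at most $6L\mu^2(\bar r^2+\sigma^2)G(\bar y)\le\frac\mu2\bar r^2G(\bar y)$. Hence the expected change is at most

$$-\tfrac\mu2\bar r^2G(\bar y)+\mu\xi G(\tau). \tag{3}$$

Since $\bar r^2G(\bar y)\ge r^2G(\tau)$, the excess of $\mathsf Er^2$ over $2\xi$ contracts by the factor $1-\mu G(\tau)/2$. Each phase thus takes the bound on the EMSE from $8\xi$ to $4\xi$. The step count follows from $\sum_{\rm phases}1/\mu\le CT_\zeta$ and $G(\tau)\ge ce^{-\tau^2/2}$.

Summing (3) over a phase gives $\sum\mathsf E[\bar r^2G(\bar y)]\le24\xi/\mu$. Also, $\mathsf E[(\hat e/\theta)^2\mid\tilde w]\le\bar r^2G(\bar y)/(\xi\tau^2)$. Over the whole run, therefore,

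$$\sum\mathsf E(\hat e/\theta)^2\le CT_\zeta/\tau^2,\qquad \sum\mathsf EG(y)\le CT_\zeta.$$

The first sum bounds the expected number of updates. An update has a unary code of length at most $C(L+|\hat u|^2+|\hat e/\theta|)$, so the updates cost at most $CLT_\zeta/\tau^2$. Their positions cost at most $CT_\zeta$, because $h_{\rm b}(p)\le p\tau^2+e^{-\tau^2}$. □

**Proposition 2 (Elimination).** *Let $\sigma^2\le\varepsilon\le L\lambda_L$. Algorithm 1, followed by Algorithm 2 with $\tau=1$ and $\zeta=C\varepsilon$, reaches EMSE at most $\varepsilon$ in $O(L)$ steps. Its cost is at most*

$$W+CL^2\log(2L)+CL\log(2+b_1). \tag{4}$$

**Proof.** Write $q_i=\beta_iu_i-\hat u_i$, so that $q_i^{\mathsf T}J_{i-1}^{-1}q_i\le\varepsilon/n_0$. Let $U_i$ have rows $u_1^{\mathsf T},\dots,u_i^{\mathsf T}$. For every $x$,

$$|U_ix|^2\le2\sum_{l\le i}\big[(\hat u_l^{\mathsf T}x)^2+(q_l^{\mathsf T}x)^2\big]\le4\varepsilon\,x^{\mathsf T}J_ix.$$

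Consequently,

$$J_i\succeq A_i/5,\qquad A_i=R_w^{-1}+U_i^{\mathsf T}U_i/\varepsilon. \tag{5}$$

Put $V_i=\tilde w_i^{\mathsf T}J_i\tilde w_i$ and

$$\nu_i=\hat e_i-\hat u_i^{\mathsf T}\tilde w_{i-1}=q_i^{\mathsf T}\tilde w_{i-1}+\beta_iv_i+(\hat e_i-\beta_ie_i).$$

The update satisfies $J_i\tilde w_i=J_{i-1}\tilde w_{i-1}-\hat u_i\nu_i/\varepsilon$. By Cauchy–Schwarz,

$$V_i\le V_{i-1}+\nu_i^2/\varepsilon\le(1+3/n_0)V_{i-1}+12v_i^2/\varepsilon+3.$$

Every $V_i$ is therefore bounded by a variable $\bar V$ that is independent of the regressors and has mean at most $CL$. For a $5L\times L$ standard Gaussian matrix, the tail bound in [19, Proposition 10.4] gives $\mathsf E[1/\lambda_{\min}(U^{\mathsf T}U)]\le C/L$. By (5), Algorithm 1 ends with EMSE at most $C\varepsilon$. Proposition 1 completes the run in $O(L)$ steps at cost $O(L^2)$.

An integer variable with mean absolute value $m$ has entropy at most $\log(1+m)+C$. Given the past, $\hat u_{i+1}$ thus costs at most

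$$\tfrac12\log\det(A_i+25L^2\varepsilon^{-1}\mathbf I)-\tfrac12\log\det A_i+CL.$$

By Jensen's inequality, the first term has mean at most $\frac L2\log(CL^2/\varepsilon)$. For $i\le L$, Cauchy–Binet gives

$$\det A_i\ge\varepsilon^{-i}(\det U_i')^2\prod_{j>i}\lambda_j^{-1},$$

where $U_i'$ is the leading $i\times i$ block of $U_i$. Moreover, $\mathsf E\log(\det U_i')^2=\sum_{l\le i}\mathsf E\log\chi_l^2\ge-2i$. For $i>L$, use $A_i\succeq A_L$.

It follows that $\hat u_{i+1}$ costs at most $\sum_{j>i}b_j+CL\log(2L)$ on average. The exponent in $\hat e_{i+1}$ has mean at most $C(1+b_1)$, since $\mathsf Ee^2\le CL\lambda_1$. Summing over $i$ proves (4). □

### 3.3. Localization of the Posterior

An arbitrary strategy can make the posterior of $w$ very irregular. We decompose it into pieces that are dominated by a Gaussian law of a chosen dimension $\kappa$. Call a random vector $y\in\mathbb R^L$ *$\kappa$-regular* if

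$$\mathsf Ee^{a^{\mathsf T}y-t|y|^2/2}\le(1+t)^{-\kappa/2}e^{|a|^2/(2(1+t))}\qquad(a\in\mathbb R^L,\ t>-1). \tag{6}$$

Equality holds at $(a,t)=0$, so differentiation gives $\mathsf Ey=0$ and $\mathsf E|y|^2=\kappa$.

Let $A=y_0+E$ be an affine subspace of dimension $m<\kappa$, with $y_0\perp E$. Put $a=ty_0+\sqrt t\,g$ in (6), and average over a standard Gaussian vector $g$ in $E$. This gives

$$\mathsf Ee^{-t\operatorname{dist}(y,A)^2/2}\le(1+t)^{-(\kappa-m)/2}e^{-t|y_0|^2/(2(1+t))}\qquad(t\ge0). \tag{7}$$

Negative powers are mixtures of exponentials. Hence the negative moments of $\operatorname{dist}(y,A)^2$ are at most those of $\chi^2_{\kappa-m}$.

**Proposition 3 (Localization).** *Consider a strategy of finite cost and EMSE at most $\varepsilon$, and let $0<\kappa<L$. For each $i$ there is a pair $Z_i=(x,s)$, generated randomly from $(w,\Pi_{i-1})$, such that $(w-x)/s$ is $\kappa$-regular given $(Z_i,\Pi_{i-1})$, and*

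$$\sum_{i=1}^nI(M_i;w\mid Z_i,\Pi_{i-1})\ge\sum_{j=1}^L\alpha_j(\kappa)b_j-\frac L2,\qquad \alpha_j(\kappa)=\min\{1,(j-\kappa)_+\}. \tag{8}$$

*For $\kappa=0$, (8) holds with constant $Z_i$.*

**Proof.** The case $\kappa=0$ follows from $h(w\mid\Pi_n)\le\frac L2\log(2\pi e\varepsilon/L)$.

Now let $\kappa>0$. Every posterior $p$ has a bounded density and a finite second moment. For $z=(x,s)\in\mathbb R^L\times(0,\infty)$ and probability measures $\nu$ on such pairs, define

$$k_z(w)=s^{-\kappa}e^{-|w-x|^2/(2s^2)},\qquad U_\nu=\int k_z\,\nu(dz),\qquad \Phi(p)=\inf_\nu\mathsf E_p\log\frac p{U_\nu}.$$

*Existence of a minimizer.* The map $z\mapsto k_z\in L^1(p)$ is continuous. Its norm is at most $\min(s^{-\kappa},C_ps^{L-\kappa})$, and it tends to zero as $|x|\to\infty$ with $s$ in a compact set. Thus $\{k_z\}\cup\{0\}$ is compact. So is its closed convex hull, which consists of the mixtures of mass at most one.

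Fatou's lemma, applied to $U-\log U\ge0$, shows that $\mathsf E_p\log U$ is upper semicontinuous. A maximizer $U_\nu$ therefore exists, and it has mass one. Perturbing $\nu$ toward a point mass gives

$$\mathsf E_p[k_z/U_\nu]\le1\quad\text{for all }z, \tag{9}$$

with equality for $\nu$-almost every $z$.

*Regularity.* Given $w$, draw $Z$ from $k_z(w)\nu(dz)/U_\nu(w)$. Then $Z\sim\nu$, and the density of $w$ given $Z$ is $pk_Z/U_\nu$. By (9), $\mathsf E[k_{z'}/k_Z\mid Z]\le1$ for every $z'$. The choice $z'=(x+sa/(1+t),\,s/\sqrt{1+t})$ gives (6).

*One record.* Let $p_m$ and $\nu_m$ be the laws of $w$ and $Z$ given the next record $M=m$. Then

$$U_{\nu_m}(w)/U_\nu(w)=\mathsf E\big[P(m\mid Z)/P(m)\,\big|\,w\big].$$

Since $M$ and $Z$ are independent given $w$, Jensen's inequality yields

$$\mathsf E\Phi(p_M)-\Phi(p)\le I(M;w)-I(M;Z)=I(M;w\mid Z). \tag{10}$$

*End points.* Put $t^2=\varepsilon/L$. For every $z$,

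$$\int k_z(w)e^{-|w-\psi|^2/(2t^2)}dw\le(2\pi)^{L/2}s^{-\kappa}\min(s,t)^L\le(2\pi)^{L/2}t^{L-\kappa}.$$

Nonnegativity of relative entropy shows that the final mean of $\Phi$ is at least $-(L-\kappa)\log t-\frac L2\log(2\pi e)$.

For the prior, fix $s^2=\lambda_{\lfloor\kappa\rfloor+1}$ and let $x\sim N(0,\operatorname{diag}(\lambda_j-s^2)_+)$. Then $U_\nu$ is $(2\pi)^{L/2}s^{L-\kappa}$ times a Gaussian density with variances $\max(\lambda_j,s^2)$. The initial value of $\Phi$ is therefore at most $-\frac12\sum_j\alpha_j\log\lambda_j-\frac L2\log2\pi$. Since $\sum_j\alpha_j=L-\kappa$, summing (10) proves (8). □

### 3.4. Fast Adaptation

Each term on the left of (8) is at most the entropy of its record. The next result shows that, up to $O(L)$, the same entropy bounds the sum of these terms over nearly $L$ different dimensions.

**Proposition 4 (Joint Bound).** *Let $w$ have any law with finite second moment, and let $M$ be a finite-entropy record of one sample $X$. Fix $\eta\in(0,1)$ and put $\kappa_l=(1+\eta)l$. Let $Z^l=(x_l,s_l)$, $1\le l\le k$, be generated independently from $w$, with $(w-x_l)/s_l$ being $\kappa_l$-regular given $Z^l$. Then*

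$$I(M;w)+\sum_{l=1}^kI(M;w\mid Z^l)\le H(M)+C_\eta k. \tag{11}$$

**Proof.** Given all the variables above, draw independent replicas $w_l\sim P(w\in\cdot\mid Z^l,X)$. Then $(M,w_l,Z^l)$ has the law of $(M,w,Z^l)$. Put

$$\mathcal C_l=(w,Z^1,\dots,Z^k,w_1,\dots,w_{l-1}),\qquad I_l=I(\mathcal C_l;w_l\mid Z^l).$$

The chain rule gives

$$H(M)\ge I(M;w)+\sum_lI(M;w_l\mid\mathcal C_l)\ge I(M;w)+\sum_l\big[I(M;w\mid Z^l)-I_l\big].$$

It remains to prove $\sum_lI_l\le C_\eta k$.

Let $p_l$ be the law of $w$ given $Z^l$, and let $F_l$ be the density of $d$ given $(u,Z^l)$. Given $\mathcal C_1$, the joint law of $X$ and the replicas is

$$P(dX\mid w)\prod_l\frac{\varphi_\sigma(d-u^{\mathsf T}w_l)}{F_l}\,p_l(dw_l).$$

Replacing $\prod_lF_l$ by $\Lambda=\int\prod_l\varphi_\sigma(d-u^{\mathsf T}w_l)P(dX\mid w)$ gives a probability law whose replica marginal is $\prod_lp_l$. By the chain rule and data processing,

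$$\sum_lI_l=\mathsf ED\Big(P_{w_1,\dots,w_k\mid\mathcal C_1}\,\Big\|\,\prod_lp_l\Big)\le\mathsf E\log\Lambda+\sum_lh(d\mid u,Z^l).$$

Here $\Lambda$ is the density at zero of a centered Gaussian vector whose covariance dominates $\operatorname{Gram}(w_l-w)+\sigma^2\mathbf I$. Let $\Delta_l$ be the distance from $w_l$ to the affine span of $w,w_1,\dots,w_{l-1}$. Gram–Schmidt gives $\Lambda\le\prod_l[2\pi(\Delta_l^2+\sigma^2)]^{-1/2}$.

Also, $h(d\mid u,Z^l)\le\frac12\mathsf E\log[2\pi e(\kappa_ls_l^2+\sigma^2)]$ and $\mathsf E\kappa_ls_l^2\le\mathsf E|w|^2$. Hence $\sum_lI_l$ is finite, and

$$\sum_lI_l\le\frac k2+\sum_l\mathsf E\log_+\frac{\sqrt{\kappa_l}\,s_l}{\Delta_l}. \tag{12}$$

The affine span is determined by $\mathcal C_l$ and has dimension at most $l-1$. Set $\vartheta=1+\eta/2$. By (7), when $w_l$ is drawn from $p_l$,

$$\mathsf E_{p_l}(\sqrt{\kappa_l}\,s_l/\Delta_l)^\vartheta\le\mathsf E(\kappa_l/\chi^2_{1+\eta l})^{\vartheta/2}\le C_\eta.$$

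The inequality $\mathsf E_Pf\le D(P\|Q)+\log\mathsf E_Qe^f$ now bounds the $l$-th summand on the right of (12) by $(I_l+C_\eta)/\vartheta$. Since $\vartheta>1$, the terms $I_l/\vartheta$ can be absorbed on the left. □

**Theorem 1 (Cost of Fast Adaptation).** *Let Assumption 1 hold and $\varepsilon\le L\lambda_L$. For all $n$, all $\sigma>0$ and all $\eta\in(0,1)$,*

$$B(n,\varepsilon)\ge(1-\eta)W-\tfrac12L^2-C_\eta nL. \tag{13}$$

*If also $\sigma^2\le\varepsilon$ and $n\ge CL$, then $B(n,\varepsilon)$ is at most (4). Under these conditions, with $L$ fixed or growing,*

$$B(n,\varepsilon)=(1+o(1))\sum_{j=1}^Ljb_j\qquad\text{when}\quad\frac W{L^2\log(2L)}\to\infty\quad\text{and}\quad n=o(W/L).$$

**Proof.** Sum (8) over all $\kappa_l=(1+\eta)l<L$, including $l=0$. Apply (11) at each step, conditionally on the past. This gives

$$H(\Pi_n)+C_\eta nL\ge\sum_jb_j\sum_l\alpha_j(\kappa_l)-\tfrac12L^2.$$

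For every $m\le L$,

$$\sum_{j\le m}\sum_l\alpha_j(\kappa_l)=\sum_l(m-\kappa_l)_+\ge(1-\eta)\frac{m(m+1)}2.$$

The $b_j$ are nonnegative and nonincreasing, so summation by parts gives (13). Proposition 2 gives the upper bound. For the last claim, use $b_1\le W$ and let $\eta\to0$ after taking the limit. □

### 3.5. Slow Adaptation

The error $O(L)$ per step in (11) is too large when most records are short. The next result reduces it to a polylogarithm. Define

$$\Xi(H)=H\log(2+L/H),\qquad \Xi(0)=0.$$

This function is increasing and concave, and hence subadditive.

**Proposition 5 (Information in One Record).** *Let $L$ be sufficiently large, $\kappa=L/2$, and $\sqrt\kappa\,w$ be $\kappa$-regular. Let $u\sim N(0,\mathbf I)$ be independent of $w$, and $d=u^{\mathsf T}w$. Every randomized record $M$ of $X=(u,d)$ with entropy $H$ satisfies*

$$I(M;w)\le\frac CL\big[\Xi(H)+\log^4L\big]. \tag{14}$$

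**Proof.** Let $p$ be the law of $w$, and fix an even integer $q\in[L/32,L/16]$. For a signed sum $S$ of $q$ independent copies of $w$, iteration of (7) with $m=0$ gives $\mathsf Ee^{-t|S|^2/2}\le(1+qt/\kappa)^{-\kappa/2}$. For real $g\in L^2(p)$, expanding the power and applying Cauchy–Schwarz gives

$$\mathsf E_u\big|\mathsf E_w[g(w)e^{\mathrm i\omega u^{\mathsf T}w}]\big|^q\le\|g\|_2^q\big(\mathsf Ee^{-\omega^2|S|^2}\big)^{1/2}\le\|g\|_2^q(1+\omega^2/8)^{-2q}. \tag{15}$$

By Fourier inversion, the measure $\mathsf E_w[g(w);u^{\mathsf T}w\in\cdot]$ has a density bounded by some $S_g(u)$ with $\|S_g\|_q\le C\|g\|_2$.

*Step 1: Long records.* Call $m$ long if $P(m)<e^{-L}$. The long values have total probability $\delta\le\min(1,H/L)$. Merge them into one symbol to obtain $M^0$, which has at most $e^L+1$ values.

To bound their contribution, append $\lfloor d\rfloor$ to each long value. For a resulting value $m$ of probability $P_m>0$, put

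$$g=P(m\mid w)/P_m,\qquad Q_m=\mathsf E_u\int P(m\mid u,d)\,\mathrm dd.$$

The inner integral is at most one. Hölder's inequality gives

$$P_m\|g\|_2^2=\mathsf E[g(w)P(m\mid X)]\le C\|g\|_2Q_m^{1-1/q}.$$

Therefore

$$D(p_m\|p)\le\log\|g\|_2^2\le C+2\Big(1-\frac1q\Big)\log\frac{Q_m}{P_m}+\frac2q\log\frac1{P_m}.$$

The $Q_m$ sharing a value of $\lfloor d\rfloor$ sum to at most one. Since $\mathsf Ed^2=1$, we also have $H(\lfloor d\rfloor\mid\text{long})\le C\log(e/\delta)$. Multiply by $P_m$, sum, and use the log-sum inequality:

$$I(M;w)\le I(M^0;w)+C\delta\log(e/\delta)+CH/L\le I(M^0;w)+C\Xi(H)/L. \tag{16}$$

*Step 2: Smoothing.* Take $\Delta=C\sqrt{\log L/L}$, large enough that (6) gives $P(\,||w|^2-1|>\Delta)\le L^{-3}$. Let $p_1$ be $p$ conditioned on $||w|^2-1|\le\Delta$.

Put $\tau=L^{-2}$, and let $N'$ be an independent standard Gaussian vector. Define $M^1$ by applying the rule for $M^0$ to

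$$\tilde u=(u+\tau N')/\sqrt{1+\tau^2},\qquad \tilde d=\sqrt{1+\tau^2}\,d.$$

Given $w$, the vector $\tilde u$ is standard Gaussian, and $\tilde d$ is $\tilde u^{\mathsf T}w$ plus independent Gaussian noise of variance $\tau^2|w|^2$.

Under $p_1$, test the difference between the laws of $(w,M^0)$ and $(w,M^1)$ against functions $|g_m(w)|\le1$. In the Fourier domain, the difference multiplies $g_m$ by $1-e^{-\omega^2\tau^2|w|^2/2}\le\omega^2\tau^2$. By (15), the corresponding density is bounded by some $S_m(u)$ with $\|S_m\|_q\le C\tau^2$.

The range $|d|\le L$ contributes at most

$$2L\,\mathsf E\max_mS_m\le CL(e^L+1)^{1/q}\tau^2\le CL^{-3},$$

and the remaining Gaussian tails are smaller. Coupling shows that a total variation change $t\le1/2$ alters the mutual information by at most $t\log(e^L+1)+2h_{\rm b}(t)$. Hence

$$I_p(M^0;w)\le I_{p_1}(M^1;w)+C/L. \tag{17}$$

*Step 3: Posterior second moments.* Let $p_2$ be the symmetrization of $p_1$ under $w\mapsto-w$. Under either law, write $r=|w|$, $\hat w=w/r$, $\Sigma=\mathsf E\hat w\hat w^{\mathsf T}$, and $\rho=\hat w^{\mathsf T}\hat w'$ for an independent copy $w'$.

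By (6), $\Sigma\preceq C\mathbf I/L$ and $\mathsf E\rho^{2m}\le C_mL^{-m}$. Applying (7) to the line through $w'$ gives $\mathsf E(1-|\rho|)^{-4}\le C$. Thus

$$\sum_{j\ge m}(j+1)\mathsf E|\rho|^j\le C_mL^{-m/2}. \tag{18}$$

Let $Q$ be the law under which $u\sim N(0,\mathbf I)$ and $d\sim N(0,1+\Delta)$ are independent. Let $\mathsf h_j$ be the orthonormal Hermite polynomials. For bounded $f$, the measure $\mathsf E[f(w);X\in\cdot]$ has the Hermite expansion

$$F[f]=\sum_{j\ge0}\mathsf E_w\big[f(w)c_j\mathsf h_j(u^{\mathsf T}\hat w)\big],\qquad c_j=\mathsf h_j(d/r)\frac{\varphi_r(d)}{\varphi_{\sqrt{1+\Delta}}(d)}.$$

The terms are orthogonal in $L^2(Q)$, and term $j$ has squared norm $\mathsf E[\langle f(w),f(w')\rangle\rho^j\mathsf E_Q(c_jc_j')]$. The density ratio is at most two, and $c_0,c_1$ depend smoothly on $r$. This gives

$$\mathsf E_Q[(1+d^2)c_j^2]\le C(j+1),\qquad \|c_0-1\|_Q+\|d(c_1/r-d)\|_Q\le C\Delta.$$

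By (18), the series converges in $L^2(Q)$. Its sum is the density of the measure, because Hermite moments determine measures with exponential moments in $u$.

For $f=1$, term 1 has squared norm at most $C/L$ by the bound on $\Sigma$. The terms $j\ge2$ together obey the same bound by (18). So, under $p_1$ or $p_2$,

$$\|F[1]-1\|_Q^2\le C\Delta^2. \tag{19}$$

Under $p_2$, the odd terms vanish for $f=\hat w\hat w^{\mathsf T}$, and the even terms vanish for $f=\hat w/r$. Therefore

$$\|F[\hat w\hat w^{\mathsf T}]-\Sigma\|_Q^2+\|dF[\hat w/r]-d^2\Sigma u\|_Q^2\le C\Delta^2/L. \tag{20}$$

Indeed, in each case the first surviving term contributes at most $C\Delta^2\mathsf E\rho^2$, and the others contribute $C/L^2$ by (18).

Add a dummy parameter $*$, for which $X\sim Q$ and $\hat w=0$. From now on, work under $\bar p=\frac12p_2+\frac12\delta_*$. Mutual information is concave in the input law, so

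$$I_{p_1}(M^1;w)\le4I_{\bar p}(M^1;w). \tag{21}$$

By (19), the squared Hellinger distance between the original law of $M^0$ and the new law of $M^1$ is at most $C\Delta^2$. The lengths $\ell(m)=\min\{L,-\log P(M^0=m)\}$ satisfy $\sum_me^{-\ell(m)}\le2$. Using $P'\le2P+2(\sqrt{P'}-\sqrt P)^2$, we obtain

$$\bar H:=H_{\bar p}(M^1)\le\log2+\mathsf E\ell(M^1)\le2H+C\log L. \tag{22}$$

The law of $X$ is now $\frac12(1+F[1])Q$. Put $\Omega=\mathsf E[\hat w\hat w^{\mathsf T}\mid X]$. Then

$$\Omega-\tfrac12\Sigma=\frac{(F[\hat w\hat w^{\mathsf T}]-\Sigma)-\frac12(F[1]-1)\Sigma}{1+F[1]}.$$

Since $\hat w\hat w^{\mathsf T}u=d\hat w/r$, the same identity holds for $\Omega u-\frac12d^2\Sigma u$, with $dF[\hat w/r]$ and $d^2\Sigma u$ in the numerator.

We have $|\Sigma|^2\le C/L$. On the event $\{d^2\le C\log L,\ |u|^2\le4L\}$, we have $|d^2\Sigma u|^2\le C\log^2L/L$. The complement contributes $O(L^{-2})$, because $|F[1]-1|\le1+F[1]$. Hence (19) and (20) give

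$$\mathsf E|\Omega-\tfrac12\Sigma|^2+\mathsf E|\Omega u-\tfrac12d^2\Sigma u|^2\le\epsilon_0^2:=C\log^3L/L^2. \tag{23}$$

*Step 4: Revealing the regressor.* Let $Y=Y_\gamma=\sqrt\gamma\,u+N$, with a new standard Gaussian vector $N$. The identity of [18] states that $\frac{\mathrm d}{\mathrm d\gamma}I(u;Y_\gamma)=\frac12\mathsf E|u-\mathsf E[u\mid Y_\gamma]|^2$ for any square-integrable $u$. Applied conditionally, it gives

$$I(M^1;Y_\Gamma\mid S)=\frac12\int_0^\Gamma\mathsf E|a^S|^2\,\mathrm d\gamma,\qquad a^S=\mathsf E[u\mid M^1,Y,S]-\mathsf E[u\mid Y,S]. \tag{24}$$

Write $a=a^d$ and $a'=a^{(d,w)}$, and take $\Gamma=L^6$. Then

$$I(M^1;u\mid Y_\Gamma,d)\le I(\tilde u;u\mid Y_\Gamma,d)\le\frac L{2\tau^2\Gamma}\le\frac1L.$$

Also, $I(d;w)\le\sup_r\|c_0-1\|_Q^2\le C\Delta^2$, and $I(M^1;w\mid d)=I(M^1;u\mid d)-I(M^1;u\mid d,w)$. Consequently,

$$I(M^1;w)\le C\Delta^2+\frac12\int_0^\Gamma\mathsf E\big(|a|^2-|a'|^2\big)\,\mathrm d\gamma. \tag{25}$$

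With $\bar u=\sqrt\gamma\,Y/(1+\gamma)$, we have $\mathsf E[u\mid Y,d,w]=\bar u+\hat w\hat w^{\mathsf T}(u-\bar u)$. Moreover, $\mathsf E[a\mid Y,d]=0$, and $w$ is independent of $(M^1,N)$ given $X$. Therefore

$$\tfrac12\mathsf E(|a|^2-|a'|^2)\le\mathsf E[a^{\mathsf T}(a-a')]=\mathsf E\big[a^{\mathsf T}\mathsf E[u\mid Y,d,w]\big]=\frac{\mathsf E[a^{\mathsf T}\Omega(u-\sqrt\gamma N)]}{1+\gamma}.$$

Replace $\Omega u$ by $\frac12d^2\Sigma u$ and $\Omega N$ by $\frac12\Sigma N$. By (23) and the independence of $N$ and $X$, the error is at most

$$\epsilon_0\sqrt{\frac{2\,\mathsf E|a|^2}{1+\gamma}}\le\frac{\mathsf E|a|^2}L+\frac{L\epsilon_0^2}{1+\gamma}.$$

Substituting $N=Y-\sqrt\gamma\,u$ shows that the remaining term equals

$$\frac12\mathsf E\Big[\frac{d^2+\gamma}{1+\gamma}\,a^{\mathsf T}\Sigma a\Big]\le\frac CL\mathsf E[(1+d^2)|a|^2].$$

Let $H_d$ be the entropy of $M^1$ at a given value of $d$. By (24), $\int_0^\Gamma\mathsf E[|a|^2\mid d]\,\mathrm d\gamma\le2H_d$. Thus (25) becomes

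$$I(M^1;w)\le\frac CL\big(\mathsf E[(1+d^2)H_d]+\log^4L\big).$$

Since $H_d\le L+1$ and $\mathsf EH_d\le\bar H$, the expectation is at most $(1+t)\bar H+CLe^{-t/4}$ for any $t>0$. The choice $t=4\log(2+L/\bar H)$ makes this at most $C\Xi(\bar H)$. Combining (16), (17), (21) and (22) proves (14). □

**Theorem 2 (Cost of Slow Adaptation).** *There are absolute constants $L_0,C_0,c_0>0$ with the following property. Let Assumption 1 hold with $\lambda_1=\dots=\lambda_L$, $L\ge L_0$, $\varepsilon\le\zeta_0/100$ and any $\sigma>0$. If $C_0\le n/T\le c_0L/\log^4L$, then*

$$c\,\frac{LT}{\log(n/T)}\le B(n,\varepsilon)\le C\,\frac{LT}{\log(n/T)}. \tag{26}$$

**Proof.** For the upper bound, use Proposition 1 with $\tau^2=\log(n/T)$. It needs at most $C\sqrt{nT}\le n$ steps.

For the lower bound, let $H=H(\Pi_n)$ and apply Proposition 3 with $\kappa=L/2$. The right side of (8) is at least $\frac L8\log(\zeta_0/\varepsilon)$. Given $(Z_i,\Pi_{i-1})$, the record is a randomized function of a noiseless sample of $(w-x)/(s\sqrt\kappa)$. Proposition 5 and concavity therefore give

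$$L^2\log(\zeta_0/\varepsilon)\le Cn\big[\Xi(H/n)+\log^4L\big]. \tag{27}$$

The van Trees inequality [20] states that $\varepsilon\ge L^2/(L^2/\zeta_0+\mathcal J)$, where $\mathcal J$ is the mean trace of the Fisher information of $\Pi_n$. Its chain rule gives

$$\sigma^2\mathcal J=\sum_i\mathsf E\big|\mathsf E[u_iv_i/\sigma\mid\Pi_i,w]\big|^2.$$

The part of $u_iv_i/\sigma$ on $\{v_i^2\le t\sigma^2\}$ is sub-Gaussian with variance proxy $t$. Its mean on an event of probability $P$ thus has squared norm at most $2t\log(1/P)$. The other part has second moment at most $CLe^{-t/4}$.

Hence $\sigma^2\mathcal J\le4tH+CnLe^{-t/4}$. Taking $t=4\log(2+nL/H)$ gives $L^2\sigma^2/\varepsilon\le Cn\Xi(H/n)$.

Add this to (27). For small $c_0$, the term $n\log^4L$ is absorbed, leaving

$$LT\le CH\log(2+nL/H).$$

With $y=H/(LT)$, this implies $y\log(n/T)+y\log(2+1/y)\ge c$. Whichever term is larger, $y\ge c/\log(n/T)$ after decreasing $c$. □

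## 4. Further Insight into Partial Updating

### 4.1. Convergence Time

For white Gaussian regressors, the EMSE of CD-ILMS obeys

$$\zeta_{i+1}=\zeta_i-(1-\pi)\big[2\mu\zeta_i-\mu^2\big((L+2)\zeta_i+L\sigma^2\big)\big].$$

The best step size decreases it by $(1-\pi)\zeta_i^2/((L+2)\zeta_i+L\sigma^2)$. Tuned CD-ILMS therefore takes order $T/(1-\pi)$ steps and makes order $LT$ coefficient updates. This is the invariance of [1].

**Remark 1.** Take equal modes and $\sigma^2\le\varepsilon$. The condition $n=o(W/L)$ in Theorem 1 then means that the strategy is asymptotically faster than ILMS. Under the theorem's precision condition, the least cost is asymptotic to $\frac14L(L+1)\log(\zeta_0/\varepsilon)$ throughout this range. Extra samples begin to lower the leading cost only when $n$ reaches order $T$.

### 4.2. Number of Coefficient Updates

Put $S=n/T$. Suppose that the whole persistent state consists of at most $SL$ words of $\ell$ bits, and that $N_{\rm w}$ words are overwritten on average during the run. Applying $h_{\rm b}(p)\le3p\log S+S^{-3}$ to each word at each step gives

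$$H(\Pi_n)\le N_{\rm w}(\ell\log2+3\log S)+LT/S.$$

Under the conditions of Theorem 2, with $C_0$ large enough, it follows that

$$N_{\rm w}\ge\frac{cLT}{(\ell+\log S)\log S}. \tag{28}$$

**Remark 2.** Bound (28) allows any combination of coordinate selection, periodic updating, censoring and auxiliary variables within this state. None of them improves the total $LT$ of CD-ILMS by more than the displayed factor.

**Remark 3 (Scope).** The bounds concern information written, and do not count arithmetic operations. Data kept privately by a node must be counted as state. The proofs use independent regressors and do not cover tapped delay lines.

## 5. Numerical Example

The following figures are evaluations of Theorem 1 in its high-precision limit. Take $L=8$, the filter length used in [1], with equal modes. Describing $w$ takes 8 bits per bit of precision, and forwarding eight raw samples takes 72. Algorithm 1 takes 36, which is optimal in the fast regime. If only the two strongest modes need refinement, by equal amounts, the optimum is 3.

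## 6. Conclusions

We have studied the least total cost of incremental adaptation with independent Gaussian data. In the fast, high-precision regime of Theorem 1, the $j$-th mode costs $j$ bits per bit of precision, and quantized elimination is asymptotically optimal. In the slow, equal-mode regime of Theorem 2, waiting reduces the cost by the order of the logarithm of the slowdown, and data selection attains this saving. The leading constant in (26) and the behavior at slowdowns beyond order $L/\log^4L$ remain open.
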